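# Central Limit Theorems under Kuznetsov Independence: Limit Distributions and Residual Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variables $X_1,\dots,X_n$ are Kuznetsov independent when the interval-valued expectation of every product $\prod_i f_i(X_i)$ is the interval product of the expectations of its factors. We ask how much randomness this condition forces on a long sequence of observations. We work with the Kuznetsov extension of finite-valued variables that share a closed convex marginal credal set $K$. We determine all limit distributions of the relative frequencies, at scale $n^{-1/2}$, around any point in the relative interior of $K$. They are characterized by a set of Fisher information matrices, and they agree with those of the strong extension at all such points if and only if $K$ is a simplex. We then prove a central limit theorem for sums centered at any mean strictly between the lower and upper expectations: the limit is an arbitrary shift plus Gaussian noise, whose variance we identify. When $K$ is given by finitely many linear inequalities, this variance is the value of a second-order cone program. It can vanish even when the summand has variance bounded away from zero throughout $K$.

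*Key words:* Sets of probability distributions, Kuznetsov independence, central limit theorem, Fisher information, second-order cone programming.

## 1. Introduction

Sets of probability distributions, or *credal sets*, represent uncertainty when the available assessments do not single out one distribution [19]. To model repeated observations one must combine marginal credal sets, and several concepts of independence compete for this task. Strong independence takes mixtures of product distributions. Epistemic independence asks that observing some variables leave the credal sets of the others unchanged. Kuznetsov independence [10] asks that, for all functions $f_1,\dots,f_n$,

$$\mathbb{E}\Big[\prod_{i=1}^n f_i(X_i)\Big]=\boxtimes_{i=1}^n\,\mathbb{E}[f_i(X_i)],\tag{1}$$

where $\mathbb{E}[\cdot]$ is the interval of expected values and $\boxtimes$ is the product of intervals. This condition has been studied by De Cooman, Miranda and Zaffalon [7] and by Cozman and de Campos [5]. The latter showed that a closed convex credal set satisfying it contains the strong extension of its marginals, sometimes strictly. They also gave an algorithm for lower expectations, whose cost was already substantial for three variables.

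Here we look at many variables. One purpose of an independence assumption is to guarantee that observations cannot be arranged to cancel each other's fluctuations. *How much fluctuation does Kuznetsov independence guarantee?*

Consider variables with values $-1,0,1$, where each value has probability in $[1/12,7/12]$. The upper probability that $X_1+\dots+X_n=0$ behaves as follows (Section 5).

| Extension | Upper probability as $n\to\infty$ |
|---|---|
| Strong | $\sim(2\pi n\cdot 17/48)^{-1/2}$ |
| Kuznetsov | $\sim(2\pi n\cdot 11/48)^{-1/2}$ |
| Epistemic | at least $1/3-o(1)$ |

Thus Kuznetsov independence has a central limit theorem with a variance of its own.

Laws of large numbers hold under assumptions weaker than Expression (1) [4, 6], so they do not separate these concepts. Central limit theorems are known for sequential models [2, 13] and for products of belief functions [15]. We know of no description of the limit distributions of Kuznetsov extensions. (We understand that Kuznetsov's book [10] discusses limit laws for sums, but we have not been able to consult it.)

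The closest mathematical work comes from convexity and physics, because the Kuznetsov extension is the *maximal tensor product* of Namioka and Phelps [11]. Aubrun et al. [1] proved that the maximal and minimal tensor products of two convex bodies differ unless one of them is a simplex. In the opposite direction, de Finetti theorems [3, 20] show that the difference disappears if one looks at a fixed number of variables in a long exchangeable sequence. Fluctuations of order $\sqrt n$ have been studied for independent copies of a bipartite system by Navascués and Wunderlich [12]. Gallego and Dakić [8] studied them for certain correlated quantum states, finding non-Gaussian limits that are blurred by Gaussian noise under unsharp measurements. The reduction of variance in the table is an analogue of spin squeezing [17]. Our results concern all sequences of distributions in the maximal tensor product, and give conditions that are both necessary and sufficient.

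After some background (Section 2), the paper has three parts.

Section 3 characterizes the limit distributions of relative frequencies around a relative interior point of the marginal credal set. It also shows that these limits distinguish the Kuznetsov extension from the strong extension whenever the marginal is not a simplex.

Section 4 proves a central limit theorem for sums at interior means, with a local version for aperiodic integer-valued summands and positive lower probabilities.

Section 5 computes the limiting variance for finitely generated credal sets, and works out the example above.

## 2. Background: Credal sets, extensions, experiments

All variables $X_i$ take values in a finite set $\mathcal X$. Functions and mass functions are vectors in $\mathbb R^{\mathcal X}$, so the expectation of $f$ under $z$ is $f\cdot z$. Numbers are identified with constant functions, and $I_x$ is the indicator of $x$. We fix a closed convex credal set $K$ with more than one element, and write $\mathbb E[f]=[\underline E[f],\overline E[f]]$ for the range of $f\cdot z$ over $z\in K$. A *simplex* is the convex hull of affinely independent points.

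The *strong extension* $K_n^s$ is the convex hull of the products $z_1\otimes\dots\otimes z_n$ with $z_i\in K$. The *Kuznetsov extension* $K_n$ is the largest credal set that has all marginals equal to $K$ and satisfies Expression (1). Lower and upper expectations involving several variables refer to $K_n$ unless we say otherwise.

Let $\mathcal C=\{g:\underline E[g]\ge0\}$. Write $f\simeq g$, and call $f$ and $g$ *equivalent*, when $f\cdot z=g\cdot z$ for all $z\in K$. An *experiment* is a finite family $(e_j)$ in $\mathcal C$ with $\sum_je_j=1$. The indicators form an experiment, but in general the functions $e_j$ may take negative values. (Experiments are the "measurements" of the physics literature.)

Consider a real function $p$ on $\mathcal X^n$, with associated linear functional $E_p$, such that

$$E_p[1]=1,\qquad E_p\Big[\prod_ig_i(X_i)\Big]\ge0\quad\text{for all }g_1,\dots,g_n\in\mathcal C.\tag{2}$$

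Indicators belong to $\mathcal C$, so $p$ is a probability mass function. The expectation of a product does not change when a factor is replaced by an equivalent one, because $h\simeq0$ implies $\pm h\in\mathcal C$, and $\mathcal C$ spans $\mathbb R^{\mathcal X}$.

Choose an experiment $(e^i_j)_j$ for each $i$. The numbers $E_p[\prod_ie^i_{j_i}(X_i)]$ form a probability mass function for variables $A_1,\dots,A_n$, which we call *virtual outcomes*. If $h_i\simeq\sum_jy^i_je^i_j$, with real or complex coefficients, then

$$E_p\Big[\prod_ih_i(X_i)\Big]=E\Big[\prod_iy^i_{A_i}\Big].\tag{3}$$

Expression (2) defines the maximal tensor product. We need the following elementary fact, which we do not count among our contributions.

**Proposition 1.** *The Kuznetsov extension $K_n$ is the set of all $p$ that satisfy Expression (2).*

PROOF. Expression (1) implies Expression (2) for each member of a credal set with marginals $K$. Conversely, let $p$ satisfy Expression (2), and let $\mathbb E[f_i]=[a_i,b_i]$. If $a_i<b_i$, then $f_i=a_i(1-e)+b_ie$ for the experiment $(1-e,e)$ with $e=(f_i-a_i)/(b_i-a_i)$. If $a_i=b_i$, then $f_i\simeq a_i$. By Expression (3), $E_p[\prod_if_i]$ is an average of products of endpoints, so it lies in $\boxtimes_i[a_i,b_i]$. Products of elements of $K$ satisfy Expression (2) and attain both ends of this interval. Taking all but one $f_i$ equal to $1$ shows that the marginals are $K$. $\square$

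An *estimator* of $f$ is an experiment $(e_j)$ together with real values $y_j$ such that $\sum_jy_je_j\simeq f$. Its *residual* is the function

$$r=f^2-\sum_jy_j^2e_j .$$

For $z\in K$, the number $r\cdot z$ is $\mathrm{Var}_z[f]$ minus the variance of the estimator under $z$. The indicators give an estimator with residual zero. The set of residuals of $f$ is convex, since two estimators can be mixed by scaling their experiments and listing their outcomes together.

We use the minimax theorem in the following form [16]. If $h(a,b)$ is continuous, convex in $a$ on a compact convex set, and concave in $b$ on a convex set, then $\min_a\sup_bh=\sup_b\min_ah$.

## 3. Limit distributions of relative frequencies

Fix $q$ in the relative interior of $K$. Let $F_n$ be the vector of relative frequencies of $X_1,\dots,X_n$, and put

$$\Xi_n=\sqrt n\,(F_n-q),\qquad \Sigma_q=\mathrm{diag}(q)-qq^T .$$

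Denote by $\mathcal L_q$ the set of probability distributions $\lambda$ such that $\Xi_n$ converges in distribution to $\lambda$ under some sequence $p_n\in K_n$. This set is convex. It is also weakly closed, because membership means that the Prokhorov distance from $\lambda$ to the distributions available at stage $n$ tends to zero. We write $\hat\lambda$ for the characteristic function of $\lambda$.

Let $V$ be the linear span of $K-K$, let $d\ge1$ be its dimension, and let $\Pi$ be the orthogonal projection onto $V$. The set

$$D=\{c\in V:1+c\cdot(z-q)\ge0\text{ for all }z\in K\}$$

is a compact convex neighborhood of $0$ in $V$. For $c\in D$, the function $g_c=c+1-c\cdot q$ belongs to $\mathcal C$ and satisfies $g_c\cdot(q+v)=1+c\cdot v$ for $v\in V$. Every member of $\mathcal C$ is equivalent to a nonnegative multiple of some $g_c$.

Up to equivalence, experiments are therefore the families $e_j=w_jg_{c_j}$ with $w_j\ge0$, $\sum_jw_j=1$ and $\sum_jw_jc_j=0$. The *Fisher information* of such an experiment at $q$ is the operator $J=\sum_jw_jc_jc_j^T$ on $V$. These operators form the compact convex set

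$$\mathcal J=\big\{J:(0,J)\in\mathrm{conv}\{(c,cc^T):c\in D\}\big\},\tag{4}$$

which contains $0$ and a positive multiple $\varepsilon_0I$ of the identity. If $J$ is invertible, the values

$$y_j=f\cdot q+f\cdot J^{-1}c_j\tag{5}$$

give an estimator of $f$ whose variance under $q$ is $\Pi f\cdot J^{-1}\Pi f$.

We need two lemmas. The first uses Lindeberg's replacement method to pass from observations to virtual outcomes.

**Lemma 1.** *Let $(e_j,y_j)$ be an estimator of $f$, used for every variable. Suppose a real function $h$ and real numbers $\eta_j$ satisfy $\sum_j(y_j^2+\eta_j)e_j\simeq f^2+h$. Then, uniformly over $p\in K_n$ and over $t$ in a bounded interval,*

$$E_p\Big[\exp\sum_i\Big(\frac{\mathrm itf(X_i)}{\sqrt n}-\frac{t^2h(X_i)}{2n}\Big)\Big]=E\Big[\exp\sum_i\Big(\frac{\mathrm ity_{A_i}}{\sqrt n}-\frac{t^2\eta_{A_i}}{2n}\Big)\Big]+O(n^{-1/2}).$$

PROOF. Put

$$a=\exp\Big(\frac{\mathrm itf}{\sqrt n}-\frac{t^2h}{2n}\Big),\qquad b=\sum_je_j\exp\Big(\frac{\mathrm ity_j}{\sqrt n}-\frac{t^2\eta_j}{2n}\Big).$$

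The two expectations are $E_p[\prod_ia(X_i)]$ and $E_p[\prod_ib(X_i)]$. Taylor expansion gives $a-b\simeq u$ with $\max|u|=O(n^{-3/2})$. So their difference is

$$\sum_{k=1}^nE_p\Big[\prod_{i<k}a(X_i)\cdot u(X_k)\cdot\prod_{i>k}b(X_i)\Big].$$

Apply Expression (3) to the $k$th term, with indicators for $i\le k$ and with $(e_j)$ for $i>k$. The coefficients of $a$ and $b$ have modulus $1+O(1/n)$, so each term is $O(n^{-3/2})$. $\square$

The second lemma builds elements of $K_n$ as mixtures of product distributions with some *negative* weights. Such mixtures are familiar from finite exchangeability [9]; the difficulty here is to satisfy Expression (2). We use the likelihood ratios of Le Cam's local asymptotic normality [18, Chapter 7]:

$$L_{t,J}(v)=\exp(t\cdot v-v\cdot Jv/2),\qquad t,v\in V.$$

**Lemma 2.** *Suppose finitely many points $v_k\in V$ and real weights $a_k$ satisfy $\sum_ka_k=1$, and $\sum_ka_kL_{t,J}(v_k)\ge0$ for all $t\in V$ and $J\in\mathcal J$. Then $\sum_ka_kN(v_k,\Sigma_q)\in\mathcal L_q$.*

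PROOF. Take an orthonormal basis $(u_l)$ of $V$, a number $R>\sqrt d\max_k|v_k|$, and $\epsilon\in(0,1)$. Multiply the weights by $1-\epsilon$, and add the $2d$ points $\pm Ru_l$, each with weight $\epsilon/(2d)$. As $\mathcal L_q$ is closed and $\epsilon$ is arbitrary, it suffices to treat this enlarged family. For it, $\sum_ka_kL_{t,J}(v_k)$ is strictly positive on $V\times\mathcal J$.

For large $n$ all points $q+v_k/\sqrt n$ lie in $K$. Put

$$p_n=\sum_ka_k\,(q+v_k/\sqrt n)^{\otimes n}.$$

Suppose that $p_n\notin K_n$ for infinitely many $n$. For each such $n$, Proposition 1 gives $c_1,\dots,c_n\in D$ with

$$\sum_ka_k\prod_{i=1}^n(1+c_i\cdot v_k/\sqrt n)<0.\tag{6}$$

Let $t_n=n^{-1/2}\sum_ic_i$ and $J_n=n^{-1}\sum_ic_ic_i^T$. Since $D$ is bounded, $J_n$ is bounded. Expanding logarithms shows that the $k$th product is $L_{t_n,J_n}(v_k)(1+O(n^{-1/2}))$, uniformly in the $c_i$.

Suppose $|t_n|\to\infty$ along a subsequence. Then one of the added positive terms is at least a constant times $e^{R|t_n|/\sqrt d}$. It dominates all the original terms, contradicting Expression (6).

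Otherwise $(t_n,J_n)\to(t,J)$ along a subsequence. Then $n^{-1}\sum_ic_i\to0$, so $J\in\mathcal J$ by Expression (4). The sum in Expression (6) tends to $\sum_ka_kL_{t,J}(v_k)>0$, again a contradiction.

Hence $p_n\in K_n$ for large $n$. By the classical central limit theorem, $\Xi_n$ tends to $N(v_k,\Sigma_q)$ under the $k$th product, and the result follows by linearity. $\square$

We can now describe $\mathcal L_q$.

**Theorem 1.** *Let $q$ be in the relative interior of $K$. A probability distribution $\lambda$ on $\mathbb R^{\mathcal X}$ belongs to $\mathcal L_q$ if and only if, for every invertible $J\in\mathcal J$, there is a probability distribution $\nu_J$ on $V$ such that*

$$\lambda*N(0,J^{-1})=\nu_J*N(0,\Sigma_q).\tag{7}$$

*Here $N(0,J^{-1})$ is supported on $V$.*

PROOF. Part 1 proves necessity. For sufficiency we suppose that some $\lambda\notin\mathcal L_q$ satisfies Expression (7). Part 2 separates $\lambda$ from $\mathcal L_q$, Part 3 represents the separating function through the $L_{t,J}$, and Part 4 derives a contradiction.

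*Part 1)* Suppose $\Xi_n$ tends to $\lambda$ under $p_n\in K_n$. Take an experiment $e_j=w_jg_{c_j}$ with invertible information $J$, and put $T_n=n^{-1/2}\sum_iJ^{-1}c_{A_i}\in V$. For $f$ with $f\cdot q=0$, let $r$ be the residual of the estimator in Expression (5). Lemma 1, with $t=1$, $h=-r$ and $\eta_j=0$, gives

$$E[e^{\mathrm if\cdot T_n}]=E_{p_n}\big[e^{\mathrm if\cdot\Xi_n+r\cdot F_n/2}\big]+O(n^{-1/2}).$$

As $F_n\to q$ in probability,

$$E[e^{\mathrm if\cdot T_n}]\to\hat\lambda(f)\exp\big((\mathrm{Var}_q[f]-\Pi f\cdot J^{-1}\Pi f)/2\big).$$

The coordinates of $T_n$ and of $\Xi_n$ sum to zero, so neither side changes when a constant is added to $f$. The convergence thus holds for all $f$. By Lévy's continuity theorem, the limit is the characteristic function of a distribution $\nu_J$ on $V$. This is Expression (7).

*Part 2)* Suppose $\lambda\notin\mathcal L_q$ satisfies Expression (7). On probability distributions, the weak topology is generated by the continuous functions that vanish at infinity. By the Hahn–Banach theorem, one such function strictly separates $\lambda$ from $\mathcal L_q$. Approximate it uniformly by a real function with smooth compactly supported Fourier transform, and add a constant. We obtain a real function $\psi(x)=\int e^{\mathrm if\cdot x}\,d\beta(f)$, with $\beta$ a compactly supported complex measure, such that

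$$\int\psi\,d\lambda<0\le\int\psi\,d\lambda'\qquad\text{for all }\lambda'\in\mathcal L_q.\tag{8}$$

Let $\gamma$ be the image of the measure $e^{-\mathrm{Var}_q[f]/2}\,d\beta(f)$ under $\Pi$. For $v\in V$ define the bounded continuous function

$$\Psi(v)=\int\psi\,dN(v,\Sigma_q)=\int e^{\mathrm i\theta\cdot v}\,d\gamma(\theta).$$

*Part 3)* Take finitely many points and real weights with $\sum_ka_kL_{t,J}(v_k)\ge0$ on $V\times\mathcal J$. Setting $t=0$ and $J=0$ gives $\sum_ka_k\ge0$. Add an arbitrarily small positive weight at $0$, and normalize. Lemma 2 and Expression (8) then give $\sum_ka_k\Psi(v_k)\ge0$. By the bipolar theorem, $\Psi$ lies in the pointwise closure of the convex cone generated by the functions $L_{t,J}$.

Let $Q$ be the countable set of rational combinations of an orthonormal basis $(u_l)$ of $V$. There is a sequence of finitely supported positive measures $\rho_m$ on $V\times\mathcal J$ such that $\int L_{t,J}(v)\,d\rho_m\to\Psi(v)$ for all $v\in Q$. Taking $v$ to be integer multiples of $\pm u_l$ shows that $\sup_m\int e^{R|t|}\,d\rho_m<\infty$ for every $R$.

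So the $\rho_m$ are bounded and tight, and each $L_{t,J}(v)$ is uniformly integrable with respect to them. A subsequential weak limit $\rho$ has all exponential moments and satisfies

$$\Psi(v)=\int L_{t,J}(v)\,d\rho(t,J)\tag{9}$$

on $Q$. By continuity, Expression (9) holds on $V$.

*Part 4)* For $\theta\in V$ define

$$W(\theta)=\hat\nu_J(\theta)\,e^{\theta\cdot J^{-1}\theta/2}.$$

Expression (7) says that $W(\Pi f)=\hat\lambda(f)e^{\mathrm{Var}_q[f]/2}$. So $W$ does not depend on the invertible $J\in\mathcal J$, and $\int\psi\,d\lambda=\int W\,d\gamma$. The function $W$ is continuous, and $|W(\theta)|\le e^{|\theta|^2/(2\varepsilon_0)}$.

For $0<\delta\le1/4$ put

$$\Psi_\delta(v)=\Psi((1-\delta)v)\,e^{-\delta(1-\delta)\varepsilon_0|v|^2/2}=\int e^{\mathrm i\theta\cdot v}\,d\gamma_\delta(\theta).$$

Here $\gamma_\delta$ is the image of $\gamma\otimes N(0,I)$ under the map $(\theta,\zeta)\mapsto(1-\delta)\theta+\sqrt{\delta(1-\delta)\varepsilon_0}\,\zeta$. For $\theta$ in the support of $\gamma$, the value of $|W|$ at this image point is at most a constant times $e^{|\zeta|^2/4}$. Dominated convergence gives $\int W\,d\gamma_\delta\to\int W\,d\gamma$ as $\delta\to0$.

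Now substitute Expression (9) into $\Psi_\delta$. The quadratic part of each exponent becomes $-(1-\delta)\,v\cdot J'v/2$, where $J'=(1-\delta)J+\delta\varepsilon_0I$ is an invertible element of $\mathcal J$. Thus $\Psi_\delta$ is a mixture of the densities of $N(m,(1-\delta)^{-1}J'^{-1})$ with respect to a positive measure $\rho^\delta(m,J')$. This measure is finite because $\Psi_\delta$ is integrable. Computing the density of $\gamma_\delta$ by Fourier inversion, we get

$$\int W\,d\gamma_\delta=\int\Big[(2\pi)^{-d}\int\hat\nu_{J'}(\theta)\exp\Big(-\mathrm i\theta\cdot m-\frac{\delta\,\theta\cdot J'^{-1}\theta}{2(1-\delta)}\Big)d\theta\Big]\,d\rho^\delta(m,J').$$

Fubini's theorem applies because $\mathcal J$ is bounded, so the operators $J'^{-1}$ are uniformly positive definite. The bracket is the density of $\nu_{J'}*N(0,\frac\delta{1-\delta}J'^{-1})$ at $m$, and is therefore nonnegative. Letting $\delta\to0$ gives $\int\psi\,d\lambda\ge0$, contradicting Expression (8). $\square$

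To extract variances from Theorem 1, define for $z\in K$

$$k_f(z)=\sup\{r\cdot z: r\text{ is a residual of }f\}.$$

This function is convex and lower semicontinuous, and $0\le k_f(z)\le\mathrm{Var}_z[f]$. Define also the compact set $B=\{u\in V:u\cdot Ju\le1\text{ for all }J\in\mathcal J\}$.

**Corollary 1.** *Let $q$ be in the relative interior of $K$. For every $f$,*

$$k_f(q)=\mathrm{Var}_q[f]-\max_{u\in B}(f\cdot u)^2 .\tag{10}$$

*For $u\in B$ and $m\in V$, the distribution $N(m,\Sigma_q-uu^T)$ belongs to $\mathcal L_q$. In particular, $f\cdot\Xi_n$ tends to $N(f\cdot m,k_f(q))$ under some sequence $p_n\in K_n$.*

PROOF. Call the maximum $\tau^2$. For any estimator of $f$ and any $u\in B$,

$$f\cdot u=\sum_jw_j(y_j-f\cdot q)(c_j\cdot u).$$

By the Cauchy–Schwarz inequality, the variance of the estimator under $q$ is at least $\tau^2$. This is the Cramér–Rao bound.

Conversely, homogeneity gives $\tau^2=\sup_{v\in V}\min_{J\in\mathcal J}(2f\cdot v-v\cdot Jv)$. By the minimax theorem, some $J\in\mathcal J$ satisfies $2f\cdot v-v\cdot Jv\le\tau^2$ for all $v$. For $J'=(1-\delta)J+\delta\varepsilon_0I$, the estimator in Expression (5) has variance

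$$\sup_v\,(2f\cdot v-v\cdot J'v)\le\tau^2/(1-\delta).$$

Letting $\delta\to0$ proves Expression (10).

As $k_f(q)\ge0$ for all $f$, the matrix $\Sigma_q-uu^T$ is positive semidefinite. So is $J^{-1}-uu^T$ on $V$ for invertible $J\in\mathcal J$, because $u\cdot Ju\le1$. Expression (7) therefore holds with $\nu_J=N(m,J^{-1}-uu^T)$. $\square$

We now compare with strong independence. Define $\mathcal L_q^s$ as $\mathcal L_q$, with $K_n^s$ in place of $K_n$. The counterpart of $k_f$ is the convex function

$$s_f(z)=\min\Big\{\sum_k\pi_k\mathrm{Var}_{z_k}[f]:\ z=\sum_k\pi_kz_k\text{ is a convex combination of points }z_k\in K\Big\}.$$

**Theorem 2.** *If $K$ is a simplex, then $K_n=K_n^s$ for all $n$. Otherwise there are a point $q$ in the relative interior of $K$ and a Gaussian distribution in $\mathcal L_q\setminus\mathcal L_q^s$.*

PROOF. The first statement is standard [11]. The barycentric coordinates $(e_k)$ of a simplex with vertices $z_k$ form an experiment, and $f\simeq\sum_k(f\cdot z_k)e_k$ for all $f$. Expression (3) then displays each $p\in K_n$ as a mixture of products.

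For the second statement, suppose that every Gaussian element of $\mathcal L_q$ is in $\mathcal L_q^s$, for every $q$ in the relative interior. We show in three parts that $K$ is a simplex.

*Part 1)* Suppose $\Xi_n$ tends to $\lambda$ under $p_n\in K_n^s$. Regard $p_n$ as the mean of a random product $z_1\otimes\dots\otimes z_n$, and put $\bar z=n^{-1}\sum_iz_i$. Since $E|F_n-\bar z|^2\le1/n$, we have $\bar z\to q$ in probability. Given the product, the modulus of the expectation of $e^{\mathrm if\cdot\Xi_n}$ is

$$\exp\Big(-\frac1{2n}\sum_i\mathrm{Var}_{z_i}[f]+O(n^{-1/2})\Big)\le\exp\big(-s_f(\bar z)/2+O(n^{-1/2})\big).$$

The convex function $s_f$ is continuous at $q$, so $|\hat\lambda(f)|\le e^{-s_f(q)/2}$. By Corollary 1 and our supposition, $k_f(q)\ge s_f(q)$ for all $f$ and $q$.

*Part 2)* Call a pair $(f,z)$ *resolved* if there are points $z_1,\dots,z_\ell\in K$ and an experiment $(e_1,\dots,e_\ell)$ such that

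$$z\in\mathrm{conv}\{z_1,\dots,z_\ell\},\qquad e_k\cdot z_k=1\ \text{ for all }k,\qquad f\simeq\sum_k(f\cdot z_k)e_k .$$

Then $e_j\cdot z_k=0$ for $j\ne k$, so the $z_k$ are affinely independent and $\ell\le d+1$. We claim that every pair with $z\in K$ is resolved.

First take $q$ in the relative interior, and a decomposition attaining $s_f(q)$ with all $\pi_k>0$. Merging points with equal means does not change its value, so we may assume that the numbers $\mu_k=f\cdot z_k$ are distinct. For an estimator $(e_j,y_j)$ with residual $r$, expansion of the square gives

$$\Delta:=\sum_{j,k}\pi_k(e_j\cdot z_k)(y_j-\mu_k)^2=s_f(q)-r\cdot q .$$

By Part 1, $\Delta$ can be made arbitrarily small.

Let $\mu_{k(j)}$ be a mean nearest to $y_j$, and put $e'_k=\sum_{j:k(j)=k}e_j$. When $k(j)\ne k$, the distance $|y_j-\mu_k|$ is at least half the smallest gap between the means. Hence $1-e'_k\cdot z_k=O(\Delta)$.

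We also have $\sum_j(e_j\cdot q)(y_j-\mu_{k(j)})^2\le\Delta$. As $D$ is bounded, $e\cdot z$ is at most a fixed multiple of $e\cdot q$ for all $e\in\mathcal C$ and $z\in K$. The Cauchy–Schwarz inequality gives

$$\max_{z\in K}\Big|\Big(f-\sum_k\mu_ke'_k\Big)\cdot z\Big|=O(\sqrt\Delta).$$

Experiments with $\ell$ outcomes, taken up to equivalence, form a compact set. Letting $\Delta\to0$ shows that $(f,q)$ is resolved. The same compactness, with compactness of $K$ and the bound $\ell\le d+1$, extends the claim to all $z\in K$.

*Part 3)* Let $z$ be an extreme point of $K$, and resolve $(f,z)$. Then $z=z_k$ for some $k$, and

$$\Pi f=\sum_{j\ne k}(f\cdot z_j-f\cdot z)\,\Pi e_j .$$

Each $\Pi e_j$ in this sum belongs to the cone $N_z=\{\theta\in V:\theta\cdot(z'-z)\ge0\text{ for all }z'\in K\}$. As $f$ is arbitrary, $N_z$ spans $V$ and so has nonempty interior. The cones of distinct extreme points meet only within a hyperplane. Therefore $K$ has at most countably many extreme points.

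We can thus choose $f$ with distinct expectations at distinct extreme points. We can also choose $z\in K$ outside the convex hull of any $d$ or fewer extreme points. Resolve $(f,z)$. The expectation of $f$ is constant on the face $\{z'\in K:e_k\cdot z'=1\}$, so this face is a single extreme point, namely $z_k$. The choice of $z$ forces $\ell=d+1$.

The $e_k$ are then the barycentric coordinates with respect to $z_1,\dots,z_{d+1}$. They are nonnegative on $K$, so $K$ is the simplex with these vertices. $\square$

The theorem of Aubrun et al. [1] already implies that $K_2\ne K_2^s$ when $K$ is not a simplex. Theorem 2 shows that a difference persists as $n\to\infty$, even if only the relative frequencies are recorded.

## 4. Sums and their residual variance

Fix $f$ and put $S_n=\sum_if(X_i)$. For $\mu\in\mathbb E[f]$, define the *residual variance*

$$\kappa_f(\mu)=\min\{k_f(z):z\in K,\ f\cdot z=\mu\}.$$

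Its role can be seen for finite $n$. For $p\in K_n$ and any estimator of $f$, Expression (3) gives

$$\mathrm{Var}_p[S_n]=\mathrm{Var}\Big[\sum_iy_{A_i}\Big]+\sum_iE_p[r(X_i)].$$

So $\mathrm{Var}_p[S_n]\ge n\kappa_f(\mu)$ whenever $E_p[S_n]=n\mu$. The next theorem shows that this unavoidable part of the fluctuation is asymptotically Gaussian, and that the rest can be removed.

**Theorem 3.** *Suppose $\underline E[f]<\mu<\overline E[f]$. Let $\kappa=\kappa_f(\mu)$, and let $Z$ be a standard Gaussian variable. For every continuous $\phi:\mathbb R\to\mathbb R$ that vanishes at infinity, the Kuznetsov extension satisfies*

$$\lim_{n\to\infty}\mathbb E\Big[\phi\Big(\frac{S_n-n\mu}{\sqrt n}\Big)\Big]=\Big[\inf_{m\in\mathbb R}E[\phi(m+\sqrt\kappa Z)],\ \sup_{m\in\mathbb R}E[\phi(m+\sqrt\kappa Z)]\Big],$$

*in the sense that both endpoints converge.*

PROOF. It suffices to treat upper endpoints. Subtracting $\mu$ from $f$ and from all $y_j$ changes residuals only up to equivalence, so assume $\mu=0$.

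*Part 1)* Since $0$ is interior to $\mathbb E[f]$, some relative interior point of $K$ has mean zero. Move from it toward a minimizer in the definition of $\kappa$. By convexity of $k_f$, we obtain relative interior points $q$ with $f\cdot q=0$ and $k_f(q)$ arbitrarily close to $\kappa$.

As $\Pi f\ne0$, Corollary 1 makes $N(m,k_f(q))$ a limit distribution of $S_n/\sqrt n$ for every real $m$. Hence

$$\liminf_n\overline E[\phi(S_n/\sqrt n)]\ge\sup_mE[\phi(m+\sqrt\kappa Z)].$$

*Part 2)* Fix a real number $\alpha<\kappa$. We construct an estimator whose residual is $\alpha+\beta f$ for some real $\beta$. By the minimax theorem,

$$\sup_{r,\beta}\min_{z\in K}(r-\beta f)\cdot z=\min_{z\in K}\sup_{r,\beta}(r-\beta f)\cdot z=\kappa .$$

So there are an estimator and a number $\beta$ with $\underline E[r-\beta f]>\alpha$.

Replace each pair $(e_j,y_j)$ by $((1-\epsilon)e_j,\ y_j/(1-\epsilon))$, and add the pair $(\epsilon,0)$. For small $\epsilon>0$, the new residual $r$ still satisfies $g:=r-\beta f-\alpha\in\mathcal C$. For large $R$, split the added pair into

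$$\Big(\epsilon-\frac g{R^2},\,0\Big),\qquad\Big(\frac g{2R^2},\,R\Big),\qquad\Big(\frac g{2R^2},\,-R\Big).$$

The result is an estimator of $f$ with residual $r-g=\alpha+\beta f$.

*Part 3)* By uniform approximation, assume that $\phi(x)=\int e^{\mathrm itx}\chi(t)\,dt$ with $\chi$ smooth and compactly supported. For every real $s$ define the real function

$$\phi_s(x)=\int e^{\mathrm itx-st^2/2}\chi(t)\,dt .$$

For $s\ge0$ it equals $E[\phi(x+\sqrt sZ)]$.

Apply Lemma 1 to the estimator of Part 2, with $h=0$ and $\eta_j=\alpha+\beta y_j$, and integrate against $\chi$. With $T=n^{-1/2}\sum_iy_{A_i}$ we get, uniformly over $p\in K_n$,

$$E_p[\phi(S_n/\sqrt n)]=E\big[\phi_{\alpha+\beta T/\sqrt n}(T)\big]+O(n^{-1/2}).$$

The subscript stays in a bounded interval, as $|T|/\sqrt n\le\max_j|y_j|$. For $s$ in a bounded interval, integration by parts bounds $|x\,\partial_s\phi_s(x)|$ uniformly in $x$. Therefore $\phi_{\alpha+\beta T/\sqrt n}(T)=\phi_\alpha(T)+O(n^{-1/2})$, and

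$$\limsup_n\overline E[\phi(S_n/\sqrt n)]\le\sup_x\phi_\alpha(x).$$

Finally, $\phi_\alpha\to\phi_\kappa$ uniformly as $\alpha\uparrow\kappa$. $\square$

With positive lower probabilities we also obtain the asymptotic upper probability of a single value.

**Corollary 2.** *Suppose that $\underline P(x)>0$ for all $x\in\mathcal X$, that $f$ is integer-valued, and that the differences of its values have greatest common divisor $1$. If $\underline E[f]<\mu<\overline E[f]$, then $\kappa_f(\mu)>0$ and*

$$\overline P(S_n=\lfloor n\mu\rfloor)\sim\big(2\pi n\,\kappa_f(\mu)\big)^{-1/2}.$$

PROOF. For small $\delta>0$, the functions $e_x=(I_x-\delta/|\mathcal X|)/(1-\delta)$ form an experiment. A function $h$ with uniform average $\bar h$ satisfies $h=\sum_x((1-\delta)h(x)+\delta\bar h)e_x$.

For $h=e^{\mathrm itf}$, the assumption on divisors gives $|\bar h|\le1-bt^2$ on $[-\pi,\pi]$, for some $b>0$. By Expression (3), $|E_p[e^{\mathrm itS_n}]|\le e^{-\delta bnt^2}$ on this interval, for all $p\in K_n$.

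Put $\psi_R(x)=(2\pi)^{-1}\int_{-R}^Re^{\mathrm itx}dt$ and $k=\lfloor n\mu\rfloor$. For $\pi\sqrt n\ge R$, Fourier inversion gives

$$\Big|\sqrt n\,P(S_n=k)-E_p\Big[\psi_R\Big(\frac{S_n-k}{\sqrt n}\Big)\Big]\Big|\le\frac1{2\pi}\int_{|t|>R}e^{-\delta bt^2}dt .$$

The function $\psi_R$ is uniformly continuous and vanishes at infinity. By Theorem 3, the upper expectation of the $\psi_R$ term tends to $(2\pi)^{-1}\int_{-R}^Re^{-\kappa t^2/2}dt$, where $\kappa=\kappa_f(\mu)$. Our bound on characteristic functions keeps this limit bounded in $R$, so $\kappa>0$. Now let $R\to\infty$. $\square$

## 5. Computing the residual variance

Computing an upper expectation directly in $K_n$ involves $|\mathcal X|^n$ optimization variables. For finitely generated $K$, the residual variance needs only $3|\mathcal X|$.

Suppose $K$ is specified by $1\cdot z=1$ and finitely many inequalities $g_l\cdot z\ge0$, with the indicators included among the $g_l$. Subtract $\mu$ from $f$, so that $\mu=0$. For $z,v,w\in\mathbb R^{\mathcal X}$ write

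$$M(g)=\begin{pmatrix}g\cdot z&g\cdot v\\ g\cdot v&g\cdot w\end{pmatrix},$$

and consider:

$$\begin{aligned}\inf_{z,v,w}\quad&f^2\cdot z-2f\cdot v+1\cdot w,\\ \text{subject to:}\quad&1\cdot z=1,\quad f\cdot z=0,\\&\forall l:\ M(g_l)\text{ is positive semidefinite}.\end{aligned}\tag{11}$$

Each $2\times2$ matrix constraint is a second-order cone constraint.

**Theorem 4.** *If $K$ is specified as above and $\underline E[f]<0<\overline E[f]$, the value of Optimization problem (11) is $\kappa_f(0)$.*

PROOF. Take a feasible point, so that $z\in K$. By Farkas' lemma the $g_l$ generate $\mathcal C$. Hence $M(g)$ is positive semidefinite for all $g\in\mathcal C$, and zero for $g\simeq0$. For any estimator of $f$,

$$0\le\sum_j(y_j,-1)\,M(e_j)\,(y_j,-1)^T=\sum_jy_j^2\,e_j\cdot z-2f\cdot v+1\cdot w .$$

So the objective is at least $r\cdot z$ for every residual $r$, and thus at least $k_f(z)\ge\kappa_f(0)$.

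Conversely, take a relative interior point $q$ with $f\cdot q=0$. Let $u$ attain the maximum in Expression (10), and put $\tau=f\cdot u$. The concave envelope of $c\mapsto(c\cdot u)^2$ on $D$ has value $\max_{J\in\mathcal J}u\cdot Ju\le1$ at the interior point $0$. A supergradient there is a vector $b\in V$ with $(c\cdot u)^2\le1+c\cdot b$ for all $c\in D$.

For $z=q$, $v=\tau u$ and $w=\tau^2(q+b)$, the matrices

$$M(g_c)=\begin{pmatrix}1&\tau\,c\cdot u\\ \tau\,c\cdot u&\tau^2(1+c\cdot b)\end{pmatrix}$$

are positive semidefinite. These three vectors lie in the span of $K$, so equivalent functions have equal matrices, and the point is feasible. Its objective is $\mathrm{Var}_q[f]-\tau^2=k_f(q)$. As in Part 1 of the proof of Theorem 3, this can be made arbitrarily close to $\kappa_f(0)$. $\square$

**Example 1.** Take $\mathcal X=\{-1,0,1\}$, $f(x)=x$ and $0\le\delta<1$. Let $K$ be defined by the probability intervals

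$$P(X=x)\in[\delta/3,\ (2-\delta)/3]\qquad\text{for each }x .$$

Its extreme points are the six permutations of $(\delta,1,2-\delta)/3$. The least variance in $K$ is attained at the two extreme points with $P(X=0)=(2-\delta)/3$. They have opposite means and variance $\sigma^2=(2+5\delta-\delta^2)/9$. We claim that

$$\kappa_f(0)=\delta-\delta^2/3=\sigma^2-2(1-\delta)^2/9 .$$

For the lower bound, use the estimator $e_x=(I_x-\delta/3)/(1-\delta)$, $y_x=(1-\delta)x$. Its residual is $\delta f^2+2\delta(1-\delta)/3$. As $\underline E[f^2]=(1+\delta)/3$, the lower expectation of this residual is $\delta-\delta^2/3$.

For the upper bound, first let $\delta=0$ and take

$$z_0=(1,4,1)/6,\qquad v_0=(-1,0,1)/6,\qquad w_0=(1,0,1)/6 .$$

The matrices $M(I_{\pm1})$, $M(I_0)$, $M(2/3-I_{\pm1})$ and $M(2/3-I_0)$ are, respectively,

$$\frac16\begin{pmatrix}1&\pm1\\ \pm1&1\end{pmatrix},\quad\begin{pmatrix}2/3&0\\0&0\end{pmatrix},\quad\begin{pmatrix}1/2&\mp1/6\\ \mp1/6&1/18\end{pmatrix},\quad\begin{pmatrix}0&0\\0&2/9\end{pmatrix}.$$

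All are positive semidefinite. For general $\delta$, put $\Lambda y=(1-\delta)y+\delta(1\cdot y)(1,1,1)/3$. Then

$$(I_x-\delta/3)\cdot\Lambda y=(1-\delta)\,I_x\cdot y,\qquad\big((2-\delta)/3-I_x\big)\cdot\Lambda y=(1-\delta)(2/3-I_x)\cdot y .$$

So $z=\Lambda z_0$, $v=(1-\delta)\Lambda v_0$, $w=(1-\delta)^2\Lambda w_0$ is feasible. Its objective is $(1+\delta-(1-\delta)^2)/3=\delta-\delta^2/3$, which proves the claim.

For $\delta=0$, the only assessment is that no value has probability above $2/3$. Every distribution in $K$ has variance at least $2/9$, yet $\kappa_f(0)=0$. Theorem 3 gives

$$\overline P(|S_n|\le\epsilon\sqrt n)\to1\qquad\text{for every }\epsilon>0 .$$

Under the strong extension, the Berry–Esseen theorem [14] gives the limit $P(|Z|\le3\epsilon/\sqrt2)$ instead. It is attained by alternating the two extreme points of least variance.

For $\delta=1/4$, the intervals are $[1/12,7/12]$, with $\kappa_f(0)=11/48$ and $\sigma^2=17/48$. Corollary 2 gives the second row of the table in Section 1. The classical local limit theorem for independent summands [14] gives the first. $\square$

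The last row of the table shows that Corollary 2 fails for epistemic independence.

**Example 2.** Keep $\delta=1/4$, and let $p(x_1,\dots,x_n)$ be proportional to $2^{-|x_1+\dots+x_n|}$. The conditional distribution of one variable given all others is $(4,2,1)/7$, $(1,2,4)/7$ or $(1,2,1)/4$. These all lie in $K$, so $p$ belongs to the epistemic extension (the independent natural extension of [7]).

Under the uniform product distribution, the local limit theorem shows that the ratios $P(S_n=k)/P(S_n=0)$ are uniformly bounded and tend to $1$ for each $k$. Hence, under $p$,

$$P(S_n=0)\to\Big(\sum_{k\in\mathbb Z}2^{-|k|}\Big)^{-1}=\frac13 .\qquad\square$$

## 6. Conclusion

For finite-valued variables with a common closed convex marginal, we have determined the fluctuations that the Kuznetsov extension allows around relative interior points. They are governed by the Fisher information of experiments whose functions need only have nonnegative lower expectation. Unless the marginal is a simplex, at some such point they include Gaussian limits that the strong extension cannot produce. For sums at interior means, a single residual variance governs the limit, and a small conic program computes it when the marginal is finitely generated.

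Several questions remain. First, Theorem 1 does not cover boundary points of $K$, where $D$ is unbounded and the curvature of $K$ may matter. Second, we have no rate of convergence in Theorem 3; a rate would turn it into an approximation algorithm for finite $n$. Finally, it would be useful to extend the results to unequal marginals and to variables with infinitely many values.

## References

[1] G. Aubrun, L. Lami, C. Palazuelos, and M. Plávala. Entangleability of cones. *Geometric and Functional Analysis*, 31:181–205, 2021.

[2] Z. Chen and L. G. Epstein. A central limit theorem for sets of probability measures. arXiv:2006.16875, 2020.

[3] M. Christandl and B. Toner. Finite de Finetti theorem for conditional probability distributions describing physical theories. *Journal of Mathematical Physics*, 50:042104, 2009.

[4] F. G. Cozman. Concentration inequalities and laws of large numbers under epistemic and regular irrelevance. *International Journal of Approximate Reasoning*, 51:1069–1084, 2010.

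[5] F. G. Cozman and C. P. de Campos. Kuznetsov independence for interval-valued expectations and sets of probability distributions: Properties and algorithms. *International Journal of Approximate Reasoning*, 55:666–682, 2014.

[6] G. de Cooman and E. Miranda. Weak and strong laws of large numbers for coherent lower previsions. *Journal of Statistical Planning and Inference*, 138:2409–2432, 2008.

[7] G. de Cooman, E. Miranda, and M. Zaffalon. Independent natural extension. *Artificial Intelligence*, 175:1911–1950, 2011.

[8] M. Gallego and B. Dakić. Macroscopically nonlocal quantum correlations. *Physical Review Letters*, 127:120401, 2021.

[9] G. J. Kerns and G. J. Székely. De Finetti's theorem for abstract finite exchangeable sequences. *Journal of Theoretical Probability*, 19:589–608, 2006.

[10] V. P. Kuznetsov. *Interval Statistical Models* (in Russian). Radio i Svyaz, Moscow, 1991.

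[11] I. Namioka and R. R. Phelps. Tensor products of compact convex sets. *Pacific Journal of Mathematics*, 31:469–480, 1969.

[12] M. Navascués and H. Wunderlich. A glance beyond the quantum model. *Proceedings of the Royal Society A*, 466:881–890, 2010.

[13] S. Peng. A new central limit theorem under sublinear expectations. arXiv:0803.2656, 2008.

[14] V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[15] X. Shi. Central limit theorems for bounded random variables under belief measures. arXiv:1501.00771, 2015.

[16] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[17] A. S. Sørensen and K. Mølmer. Entanglement and extreme spin squeezing. *Physical Review Letters*, 86:4431–4434, 2001.

[18] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[19] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.

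[20] J. A. Zeiss, G. Koßmann, R. Schwonnek, and M. Plávala. Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184, 2026.
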